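# Sparse Smooth Solutions of Strongly Feasible Interval Linear Systems

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

**Sparse Smooth Solutions of Strongly Feasible Interval Linear Systems.** Suppose that $m$ linear equations with interval coefficients have a nonnegative solution for every choice of the coefficients. We ask how many entries of a solution must be positive at the same time if it is to depend smoothly on the coefficients inside their intervals. For analytic dependence the worst-case number is exactly $m2^m$. For differentiable dependence it is of order $m^2$: $(m+1)(3m+1)$ entries always suffice, and an explicit system with $2^{m-1}$ variables needs at least $\lfloor (m-1)/46\rfloor^2$.

**Dünnbesetzte glatte Lösungen stark zulässiger linearer Intervallsysteme.** Ein System von $m$ linearen Gleichungen mit Intervallkoeffizienten sei für jede Wahl der Koeffizienten nichtnegativ lösbar. Soll die Lösung im Inneren der Intervalle analytisch von den Koeffizienten abhängen, so müssen im ungünstigsten Fall genau $m2^m$ Komponenten gleichzeitig positiv sein. Bei differenzierbarer Abhängigkeit hat diese Anzahl die Größenordnung $m^2$.

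## 1. Introduction

This paper deals with the feasible solutions of a problem

$$\max\{c^Tx \mid Ax=b,\ x\ge 0\} \tag{1}$$

with $m$ equations and $n$ variables, whose coefficients vary independently in given intervals. Rohn [1] proved that all the systems $Ax=b$ have nonnegative solutions as soon as $2^m$ extremal ones do. His constructive proof obtains the solution for given $A,b$ as a convex combination of $2^m$ fixed vectors, and so uses up to $m2^m$ variables. A basic solution uses only $m$, but it may jump or bend when the data move. We examine how far Rohn's number can be lowered if the solution is required to be

(a) an analytic function of the data,

(b) a differentiable function of the data.

In case (a) it cannot be lowered at all. In case (b) it can be lowered to order $m^2$, and no further.

Later work on strong feasibility has mainly concerned its verification, which is co-NP-hard [2], [3]. Solutions given as functions of the data are known in robust optimization as decision rules [4]. The sparsity results of Lu and Sturt [5] count the nonzero coefficients of affine rules, which is a different question. As far as we know, $m2^m$ has been the only upper bound independent of $n$, even for continuous solutions. The best lower bound we know of for (b) is $2m$, given by Steinitz's classical configuration of the vectors $\pm e_i$.

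Case (a) is settled in Section 2 and case (b) in Sections 3 and 4. The objective function is considered in Section 5.

## 2. Analytic Rules

Let $A^I=[\underline A,\bar A]$ and $b^I=[\underline b,\bar b]$. The system $A^Ix=b^I$ is *strongly feasible* if every subsystem $Ax=b$ with $A\in A^I$, $b\in b^I$ has a nonnegative solution. A subsystem is *extremal* if, for each $i$, its $i$-th equation is $(\underline Ax)_i=\bar b_i$ or $(\bar Ax)_i=\underline b_i$. Theorem 1 of [1] states that a system is strongly feasible if and only if all its extremal subsystems have nonnegative solutions.

Let $D$ be the set of data $d=(A,b)$ in which every coefficient with a nondegenerate interval lies strictly inside it. Thus $D$ is an open box in $\mathbb R^N$, where $N$ is the number of nondegenerate intervals. A *rule* is a map $x:D\to\mathbb R^n$ with $Ax(d)=b$ and $x(d)\ge0$ for all $d$. Its *size* is the largest number of positive entries of any vector $x(d)$.

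A strongly feasible system is called *minimal* if no column can be deleted without destroying strong feasibility. A rule for a part of the columns can be completed by zeros, so upper bounds need only be proved for minimal systems.

We write $a_1,\dots,a_n$ for the columns of $A$ and put $a_0=-b$. Let $B_j$ be the box in which $a_j$ ranges, and let $W$ be the linear span of $B_0\cup\dots\cup B_n$. Vectors of $W$ *positively span* $W$ if their nonnegative combinations fill it. Equivalently, no nonzero $f\in W$ has a nonnegative scalar product with all of them.

**Lemma 1:** *A minimal system has $n\le m2^m$, and $a_0,\dots,a_n$ positively span $W$ for each $d\in D$.*

*Proof:* Take a basic nonnegative solution of each extremal subsystem and keep only the columns which these solutions use. By Rohn's theorem the remaining system is strongly feasible. Hence $n\le m2^m$.

Suppose that $d\in D$, $0\ne f\in W$ and $f^Ta_j\ge0$ for all $j$. Let $J$ be the set of those $j$ for which $f$ is not orthogonal to the whole of $B_j$. It is nonempty. Since $a_j$ is a relatively interior point of $B_j$, for each $j\in J$ there is an $a_j'\in B_j$ with $f^Ta_j'>0$.

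For $j\notin J$ choose $a_j'\in B_j$ arbitrarily. Strong feasibility gives $\sum_{j=0}^n x_ja_j'=0$ with $x\ge0$ and $x_0=1$. Multiplying by $f$, we get $x_j=0$ for $j\in J$. Thus $0\notin J$ and the columns in $J$ can be deleted, a contradiction, Q.E.D.

The next lemma uses the familiar maximum entropy coordinates (see e.g. [6]).

**Lemma 2:** *Let $w_1,\dots,w_n$ be continuous nonnegative functions on $D$, and put $w_0=1$. Suppose that for each $d$ the vectors $a_j$ with $w_j(d)>0$ positively span $W$. Then there is a $C^\infty$ rule with $x_j(d)>0$ exactly when $w_j(d)>0$. If all $w_j$ equal $1$, the rule can be taken analytic.*

*Proof:* Every open subset of $D$ is the set where some nonnegative $C^\infty$ function is positive. We may therefore assume that the $w_j$ are $C^\infty$. The function

$$f\mapsto\sum_{j=0}^n w_j(d)\exp(f^Ta_j),\qquad f\in W,$$

tends to infinity with $\|f\|$ and has a positive definite Hessian. Its unique minimizer $f(d)$ is $C^\infty$ by the implicit function theorem, and analytic if all $w_j=1$. The numbers $\lambda_j=w_j(d)\exp(f(d)^Ta_j)$ satisfy $\sum\lambda_ja_j=0$. Put $x_j=\lambda_j/\lambda_0$, Q.E.D.

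**Theorem 1:** *Every strongly feasible system with $m$ equations has an analytic rule of size at most $m2^m$. For each $m$ there is such a system all of whose analytic rules have size $m2^m$.*

*Proof:* The first assertion follows from Lemmas 1 and 2.

For the second, let $b^I=[-1,1]^m$ and index the columns by pairs $(y,j)$ with $y\in\{-1,1\}^m$ and $1\le j\le m$. The $i$-th entry of the column $(y,j)$ is $y_i[m,4m]$ if $i=j$, and $y_i[-1,4m]$ otherwise.

Consider the extremal subsystem with right-hand side $z\in\{-1,1\}^m$, and multiply its $i$-th equation by $z_i$. The right-hand side now consists of ones. The $i$-th entry of the column $(y,j)$ is $-4m$ if $y_i\ne z_i$. If $y_i=z_i$, it is $m$ for $i=j$ and $-1$ for $i\ne j$. The columns $(z,1),\dots,(z,m)$ add up to the right-hand side, so the system is strongly feasible.

Now add these equations, with weight $3$ on the $j$-th and weight $1$ on the others. The right-hand side becomes $m+2$. The columns $(z,l)$ with $l\ne j$ give $-1$, and the columns $(y,l)$ with $y\ne z$ give at most $3m-4m<0$. Hence every nonnegative solution has $x_{(z,j)}>0$. As the signs are strict, this remains true for nearby data in $D$.

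So no entry of a rule vanishes identically. If the rule is analytic, the product of its entries does not vanish identically either, Q.E.D.

## 3. Differentiable Rules: Lower Bound

Let $Y=\{-1,1\}^p$. Consider the following system of $m=p+1$ equations in variables $x_y$, $y\in Y$:

$$\sum_{y\in Y}y_i\,[0,1]\,x_y=0\quad(i=1,\dots,p),\qquad \sum_{y\in Y}x_y=1. \tag{2}$$

In each extremal subsystem, one column vanishes in the first $p$ rows, so a unit vector is a solution. Hence (2) is strongly feasible. Its first $p$ rows have the basic sign-central pattern of Ando and Brualdi [7].

**Theorem 2:** *Every differentiable rule for* (2) *has size at least $\lfloor p/46\rfloor^2$.*

We need a subspace which the orthants cut into narrow cones. Such subspaces are known to exist [8]. To obtain a definite constant, we use the counting argument of Clarkson [9].

**Lemma 3:** *Let $k\ge2$ and $p\ge23k$. There are a $p$ by $k$ matrix $F$ of rank $k$ and unit vectors $q_y\in\mathbb R^k$, $y\in Y$, such that $q_y^Th>\|h\|/\sqrt2$ for every nonzero $h$ in the cone*

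$$K_y=\{h \mid y_i(Fh)_i\ge0,\ i=1,\dots,p\}.$$

*Proof:* Additional rows only shrink the cones, so let $p=23k$. Take independent standard Gaussian rows. Almost surely any $k$ of them are linearly independent. Call a unit vector a vertex if it is orthogonal to $k-1$ rows.

Fix two vertices and condition on the rows which define them. If their scalar product is at most $1/2$, each remaining row has strictly opposite signs on them with probability at least $1/3$. So the probability that some such pair is separated by no row is at most

$$2\binom p{k-1}^2\Big(\frac23\Big)^{p-2k+2}\le\Big((23e)^2\Big(\frac23\Big)^{21}\Big)^k<1,$$

since $(23e)^2<4000<(3/2)^{21}$. Choose $F$ so that all such pairs are separated.

A cone $K_y\ne\{0\}$ is pointed and is generated by the vertices which it contains. Their mutual scalar products exceed $1/2$. Let $q$ be the point of least norm in their convex hull. Then $\|q\|^2>1/2$, and $q^Th\ge\|q\|^2$ for each of these vertices $h$. Thus $q_y=q/\|q\|$ satisfies the required inequality on the vertices, and on all of $K_y\setminus\{0\}$ by the triangle inequality. If $K_y=\{0\}$, any $q_y$ will do, Q.E.D.

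*Proof of Theorem 2:* Let $x$ be a differentiable rule, and let $a_y\in\mathbb R^p$ denote the first $p$ entries of the column $y$. We first show that for every $d\in D$

$$\text{the vectors } a_y \text{ with } x_y(d)>0 \text{ span } \mathbb R^p. \tag{3}$$

Take $z$ with $x_z(d)>0$ and differentiate $\sum x_ya_y=0$ with respect to the $i$-th entry of $a_z$. This gives $x_ze_i+\sum(\partial x_y)a_y=0$. If $x_y(d)=0$, then $x_y$ has a minimum at $d$ and $\partial x_y=0$. Hence each $e_i$ lies in the span, which proves (3).

Let $r=\lfloor p/46\rfloor\ge1$ and apply Lemma 3 with $k=2r$. Let $\mathcal H$ be the space of symmetric matrices

$$H=\begin{pmatrix}0&T\\T^T&0\end{pmatrix},\qquad T\in\mathbb R^{r\times r},$$

with the scalar product $\langle H,H'\rangle=\operatorname{tr}HH'$. Its dimension is $r^2$. Let $\mathcal B$ be its unit ball in the spectral norm. The spectrum of $H$ is symmetric about zero, so every $H$ on the boundary of $\mathcal B$ has the eigenvalue $1$.

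We shall assign data to each $H\in\mathcal B$. Put

$$\eta_y(H)=\max\{0,\ q_y^THq_y\},\qquad g_y(H)=(1+\eta_y(H))\,q_y-Hq_y .$$

The component of $g_y(H)$ along $q_y$ is at least $1$, and its component orthogonal to $q_y$ has norm at most $1$. So its angle with $q_y$ is at most $45^\circ$. By Lemma 3, $g_y(H)^Th>0$ for all nonzero $h\in K_y$.

Therefore $g_y(H)$ is interior to the dual cone of $K_y$. By the Farkas theorem this cone is the image of the orthant $\{a\mid y_ia_i\ge0\}$ under $F^T$. Its interior is the image of the open orthant, so

$$g_y(H)=F^T\alpha_y(H),\qquad y_i\,\alpha_y(H)_i>0\quad(i=1,\dots,p). \tag{4}$$

The vector $\alpha_y(H)$ can be chosen continuously. Near a given $H_0$ take $\alpha_y(H_0)+F(F^TF)^{-1}(g_y(H)-g_y(H_0))$, and combine these local choices by a partition of unity.

Since $\mathcal B$ is compact, for a small constant $\tau>0$ the columns $a_y=\tau\alpha_y(H)$ form data in $D$ for all $H\in\mathcal B$. Write $x(H)$ for the value of the rule at these data. Let $P_y$ be the orthogonal projection of $q_yq_y^T$ onto $\mathcal H$, and define a continuous map $M:\mathcal B\to\mathcal H$ by

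$$M(H)=\sum_{y\in Y}x_y(H)\,\eta_y(H)\,P_y . \tag{5}$$

As $\langle P_y,H\rangle=q_y^THq_y$, we have

$$\langle M(H),H\rangle=\sum_{y\in Y}x_y(H)\,\eta_y(H)^2 .$$

This number is positive on the boundary of $\mathcal B$. Indeed, let $Hh=h$, $h\ne0$. Then $Fh\ne0$, and by (3) there is a $y$ with $x_y(H)>0$ and $\alpha_y(H)^TFh\ne0$. By (4),

$$\alpha_y(H)^TFh=g_y(H)^Th=\eta_y(H)\,q_y^Th,$$

so $\eta_y(H)>0$.

It follows that every $M_0\in\mathcal H$ close enough to zero satisfies $\langle M(H)-M_0,H\rangle>0$ on the boundary. Each such $M_0$ is a value of $M$. Otherwise, by Brouwer's theorem, the map $H\mapsto(M_0-M(H))/\|M_0-M(H)\|$ would have a fixed point. That point would lie on the boundary and violate the inequality.

Finally, the sets of fewer than $r^2$ matrices $P_y$ span only finitely many subspaces of $\mathcal H$, all of them proper. Choose $M_0$ outside them, and $H$ with $M(H)=M_0$. Then (5) has at least $r^2$ nonzero terms, Q.E.D.

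**Note:** Differentiability was used only to obtain (3). The bound therefore also holds for continuous rules which satisfy this nondegeneracy condition. We do not know whether it holds for all continuous rules.

**Note:** The system (2) has exponentially many variables. For $t$ independent copies of it, the same proof with block diagonal matrices $H$ gives the bound $t\lfloor p/46\rfloor^2$. With $t=2^p$ we get systems with $n\le m^2$ whose differentiable rules have size $\Omega(m\log m)$.

## 4. Differentiable Rules: Upper Bound

The order of magnitude in Theorem 2 is the largest possible:

**Theorem 3:** *Every strongly feasible system with $m$ equations has a $C^\infty$ rule of size at most $(m+1)(3m+1)$.*

For fixed data, a suitable small set of columns can be found by Brouwer's theorem. Fixed points cannot in general be chosen continuously. We show that a short list of continuous functions always contains an approximate one.

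The least length of such a list is a genus of the kind used by Smale [10] for roots of polynomials. The space $Q(Z)$ below is in the spirit of Dold's fixed point transfer [11].

A space is *$\nu$-connected* if it is nonempty and its homotopy groups vanish up to degree $\nu$. Subsets $G_d$ of a Banach space $E$, indexed by $d\in D$, form an *open family* if $\{(d,z)\mid z\in G_d\}$ is open in $D\times E$. We shall use three classical facts.

(i) *An open family of $(N-1)$-connected sets has a continuous selection.*

Michael's theorem [12, Theorem 1.2] gives a selection for a lower semicontinuous map from a paracompact space of dimension at most $N$ to a complete metric space, provided that the values are closed, $(N-1)$-connected and equi-locally $(N-1)$-connected. Apply it to $d\mapsto\{d\}\times G_d$, with values in the graph of the family. The graph is open, hence completely metrizable. The local conditions hold because each of its points has arbitrarily small convex product neighbourhoods.

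(ii) *The join of three or more nonempty spaces is $1$-connected* [13, Lemma 2.3].

(iii) *If $Z$ is a $\nu$-connected CW complex, $\nu\ge1$, then the canonical map $Z\to\Omega^s\Sigma^sZ$ has $2\nu$-connected homotopy fibres.* This is Freudenthal's suspension theorem [14, Corollary 4.24], applied $s$ times. It also covers open subsets of Banach spaces, which have the homotopy type of CW complexes.

Let $U$ be the closed unit ball of $\mathbb R^s$, and let $Z$ be open in a Banach space $E$. Denote by $Q(Z)$ the set of continuous maps $(v,\zeta):U\to\mathbb R^s\times E$ such that

$$v(u)=u\ \text{ on }\partial U,\qquad \zeta(u)\in Z\ \text{ whenever }v(u)=0,$$

with the uniform topology. For $z\in E$ let $\iota(z)$ be the pair consisting of the identity and the constant map $z$. Thus $\iota(z)\in Q(Z)$ exactly when $z\in Z$.

**Lemma 4:** *Let $Z$ be $\nu$-connected, $\nu\ge1$, and let $\theta\in Q(Z)$. Then the paths in $Q(Z)$ which start in $\iota(Z)$ and end at $\theta$ form a $2\nu$-connected space.*

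*Proof:* This space is a homotopy fibre of $\iota:Z\to Q(Z)$. It suffices to identify $\iota$ with the map in (iii).

The elements of $Q(Z)$ are maps into

$$J=\big((\mathbb R^s\setminus\{0\})\times E\big)\cup(\mathbb R^s\times Z).$$

The two open sets here are homotopy equivalent to $S^{s-1}$ and $Z$, and their intersection to $S^{s-1}\times Z$. So $J$ is weakly equivalent to the join $S^{s-1}*Z$.

Choose a base point $z_0\in Z$ and put $\rho(z)=\min\{1,\operatorname{dist}(z,E\setminus Z)\}$. Define $\chi:J\to\Sigma^sZ=(U/\partial U)\wedge Z$ by sending $(v,z)$ to $(v/\rho(z))\wedge z$ if $\|v\|<\rho(z)$, and to the base point otherwise. On the join this map collapses the contractible set $S^{s-1}*z_0$, so it is a weak equivalence.

Now $Q(Z)$ consists of all maps $U\to J$ whose restrictions to $\partial U$ lie in a certain convex set. Composition with $\chi$ takes this set to the constant map. Restriction to $\partial U$ is a fibration, so $\chi$ induces a weak equivalence $Q(Z)\to\Omega^s\Sigma^sZ$. Its composite with $\iota$ becomes the canonical map when $\rho$ is deformed linearly to $1$ on $Z$, Q.E.D.

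**Lemma 5:** *Let $\Psi:D\times\mathbb R^s\to\mathbb R^s$ and $R:D\to(0,\infty)$ be continuous, with $u^T\Psi(d,u)>0$ for $\|u\|\ge R(d)$. Let $\varepsilon>0$, $L\ge3$ and $2^L\ge N$. Then there are continuous maps $u^1,\dots,u^L:D\to\mathbb R^s$ such that*

$$\min_{1\le l\le L}\|\Psi(d,u^l(d))\|<\varepsilon\qquad\text{for all }d\in D.$$

*Proof:* Put $X_d=\{u\mid\|\Psi(d,u)\|<\varepsilon\}$. For $u\in U$ let $\beta(u)=\max\{0,2\|u\|-1\}$ and

$$\zeta_d(u)=2R(d)u,\qquad v_d(u)=(1-\beta(u))\,\Psi(d,\zeta_d(u))+\beta(u)\,u .$$

Then $v_d$ is the identity on $\partial U$, and $u^Tv_d(u)>0$ for $\|u\|\ge1/2$. Consequently

$$v_d(u)=0\quad\text{implies}\quad\zeta_d(u)\in X_d. \tag{6}$$

In particular, $X_d$ is nonempty by Brouwer's theorem. Call a tuple $\mathbf u=(u^1,\dots,u^l)$ *good for $d$* if at least one of its members lies in $X_d$. We prove the following assertion by induction on $l$.

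*Let $G_d\subseteq E$ be an open family of $\nu$-connected sets, where $\nu\ge1$ and $2^l\nu\ge N$. Suppose that a continuous map $\varphi:D\times(\mathbb R^s)^l\to E$ satisfies $\varphi(d,\mathbf u)\in G_d$ whenever $\mathbf u$ is good for $d$. Then the family has a continuous selection.*

For $l=0$ this follows from (i). Let $l\ge1$. By (6), the pair

$$\theta_d=\big(v_d,\ \varphi(d,0,\dots,0,\zeta_d(\cdot))\big)$$

belongs to $Q(G_d)$, and it depends continuously on $d$. Let $G_d'$ be the set of paths in $Q(G_d)$ from $\iota(G_d)$ to $\theta_d$. It is $2\nu$-connected by Lemma 4.

These sets can be regarded as an open family. Let $\Lambda_d$ consist of all paths from $\iota(E)$ to $\theta_d$ in the space of continuous pairs $(v,\zeta)$ with $v$ equal to the identity on $\partial U$. Subtraction of the path $t\mapsto(1-t)\iota(0)+t\theta_d$ identifies $\Lambda_d$ with a Banach space independent of $d$. A path $\gamma\in\Lambda_d$ lies in $G_d'$ exactly when the compact set $\{d\}\times\gamma([0,1]\times U)$ is contained in the open set

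$$\{(d,v,z)\mid v\ne0\ \text{ or }\ z\in G_d\}.$$

This is an open condition on $(d,\gamma)$.

For $\mathbf u\in(\mathbb R^s)^{l-1}$, let $\varphi'(d,\mathbf u)\in\Lambda_d$ be the concatenation of the two paths

$$t\mapsto\big((1-t)\,\mathrm{id}+tv_d,\ \varphi(d,\mathbf u,t\zeta_d(\cdot))\big),$$

$$t\mapsto\big(v_d,\ \varphi(d,(1-t)\mathbf u,\zeta_d(\cdot))\big).$$

The map $\varphi'$ is continuous. The second path always lies in $Q(G_d)$, by (6). If $\mathbf u$ is good for $d$, so does the first, because all the values of $\varphi$ along it lie in $G_d$.

Hence $G'_d$ and $\varphi'$ satisfy the hypotheses with $l-1$ and $2\nu$, and $G'_d$ has a continuous selection. The starting points of the selected paths give a selection of $G_d$. This completes the induction.

Now take $l=L$ and $\nu=1$. Let $G_d$ be the set of $L$-tuples good for $d$, and let $\varphi(d,\mathbf u)=\mathbf u$. By the same open cover argument as for $J$ above, $G_d$ is weakly equivalent to the join of $L$ copies of $X_d$. So it is $1$-connected by (ii). A selection of this family is the required list, Q.E.D.

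*Proof of Theorem 3:* We may assume that the system is minimal. By Lemma 1,

$$N\le m(m2^m+1)\le2^L,\qquad\text{where } L=2m+1 .$$

Let $k=\dim W\le m$. If $k=0$ or $N=0$, a constant basic solution is a rule, so assume $k,N\ge1$.

For $0\le\sigma<1$ let $B_j(\sigma)$ be the box $B_j$ contracted about its centre by the factor $\sigma$. Let $\sigma(d)$ be the least $\sigma$ with $a_j\in B_j(\sigma)$ for all $j$. It is continuous on $D$. With $S$ the unit sphere of $W$, put

$$C_j=\{(\sigma,f)\in[0,1)\times S\mid f^Ta>0\text{ for all }a\in B_j(\sigma)\},\qquad j=0,\dots,n.$$

These open sets cover $[0,1)\times S$. Otherwise, since the columns vary independently, we could choose data in $D$ with $f^Ta_j\le0$ for all $j$, contrary to Lemma 1.

The covered space has dimension $k$. Hence there is a partition of unity $\omega_0,\dots,\omega_n$ with $\omega_j=0$ outside $C_j$ and with at most $k+1$ members positive at any point. For $u\in W$ put

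$$\tilde\omega_j(d,u)=\|u\|\,\omega_j\big(\sigma(d),u/\|u\|\big),\qquad \Phi_d(u)=\sum_{j=0}^n\tilde\omega_j(d,u)\,a_j,$$

with $\tilde\omega_j(d,0)=0$. Then $\Phi_d(u)$ is a nonnegative combination of at most $k+1$ of the vectors $a_j$. Moreover $u^T\Phi_d(u)\ge\mu(d)\|u\|^2$, where $\mu(d)=\min_{f\in S}f^T\Phi_d(f)$ is continuous and positive.

Let $g_0,\dots,g_k$ be the vertices of a simplex in $W$ with the origin in its interior. Choose $\varepsilon>0$ so that they still positively span $W$ after each is moved by less than $\varepsilon$. On $W^{k+1}$ consider

$$\Psi(d,u_0,\dots,u_k)=\big(\Phi_d(u_0)-g_0,\ \dots,\ \Phi_d(u_k)-g_k\big).$$

Lemma 5 applies with $R(d)=2\|(g_0,\dots,g_k)\|/\mu(d)$. It gives continuous maps $u^l=(u^l_0,\dots,u^l_k)$, $l=1,\dots,L$, for which the numbers

$$\psi_l(d)=\max\{0,\ \varepsilon-\|\Psi(d,u^l(d))\|\}$$

never vanish simultaneously.

Using every $l$ for every vertex would take too many columns, so we distribute the indices $l$ among the vertices. Divide $[0,k+1]$ into consecutive intervals $I_1,\dots,I_L$ with lengths proportional to $\psi_1(d),\dots,\psi_L(d)$. Let $\pi_{il}(d)$ be the length of $I_l\cap[i,i+1]$, for $i=0,\dots,k$. These functions are continuous. At most $k+L$ of them are positive at a time, since the two subdivisions together have at most $k+L-1$ interior division points. Put

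$$w_j(d)=\sum_{i,l}\pi_{il}(d)\,\tilde\omega_j(d,u_i^l(d)).$$

At most $(k+1)(k+L)\le(m+1)(3m+1)$ of the numbers $w_j(d)$ are positive.

For each $i$ there is an $l$ with $\pi_{il}(d)>0$, and hence $\psi_l(d)>0$. The vector $\Phi_d(u_i^l(d))$ is then within $\varepsilon$ of $g_i$, and it is a nonnegative combination of vectors $a_j$ with $w_j(d)>0$. These vectors therefore positively span $W$. Replace $w_0$ by $1$ and apply Lemma 2, Q.E.D.

**Note:** The proof is existential. It gives neither an efficient way of evaluating the rule nor a bound on its derivatives.

We can now say how many of the extremal solutions in Rohn's construction have to be combined at once.

**Theorem 4:** *Let a strongly feasible system have $p$ rows containing nondegenerate intervals, and let a nonnegative solution of each of its $2^p$ extremal subsystems be given. Then there is a rule which is a convex combination of these solutions with $C^\infty$ weights, at most $(p+2)(3p+4)$ of which are positive at a time. In general, this number cannot be replaced by one smaller than $\lfloor p/46\rfloor^2$, even if the weights are only required to be differentiable.*

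*Proof:* Number these rows $1,\dots,p$. Let $x^y$ be the given solution of the subsystem with $(\underline Ax)_i=\bar b_i$ for $y_i=1$ and $(\bar Ax)_i=\underline b_i$ for $y_i=-1$. Each $y_i(Ax^y-b)_i$ is a nonnegative affine function of the data. So it is either identically zero or positive throughout $D$.

After multiplication by a small constant, the residuals $Ax^y-b$ therefore form interior data for the system obtained from (2) by replacing some intervals by $0$. That system is strongly feasible. Theorem 3 gives convex weights $\lambda_y$ of the required kind with $\sum\lambda_y(Ax^y-b)=0$, and $\sum\lambda_yx^y$ is the rule.

For the last assertion, take the system (2) with the unit vectors as extremal solutions and apply Theorem 2, Q.E.D.

## 5. Strong Solvability

Following [1], the problem (1) is *strongly solvable* if it has a finite optimum for all $A\in A^I$, $b\in b^I$ and $c\in c^I=[\underline c,\bar c]$. Sparse smooth rules can always guarantee the worst optimal value. They cannot in general follow the optimal value of the individual problems.

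**Theorem 5:** (a) *Let* (1) *be strongly solvable, and let $\gamma$ be the infimum of its optimal values. Then there is a $C^\infty$ rule of size at most $(m+2)(3m+4)$ with $c^Tx(d)\ge\gamma$ for all $d\in D$ and $c\in c^I$.*

(b) *Let $0<\alpha\le1$, let $c^I=[0,1]^n$, and let the only equation be $x_1+\dots+x_n=1$. Suppose that a feasible solution $x(c)$ is continuous on $(0,1)^n$ and always attains at least $\alpha$ times the optimal value. Then all its $n$ entries are positive for some $c$.*

*Proof:* (a) Add a variable $x_{n+1}\ge0$ and the exact equation $\underline c^Tx-x_{n+1}=\gamma_0$, where $\gamma_0$ is the least of the maxima of $\underline c^Tx$ over the extremal subsystems. By Rohn's theorem the enlarged system is strongly feasible. Theorem 3 gives a rule with $c^Tx\ge\underline c^Tx\ge\gamma_0\ge\gamma$.

(b) Fix $0<\eta<\alpha/(2n)$. For $z$ in the standard simplex put $c_j=\eta+z_j/2$ and $x=x(c)$. Then $\eta+z^Tx/2=c^Tx\ge\alpha/(2n)$, so $z^Tx>0$. The continuous map

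$$z\mapsto(z_1x_1,\dots,z_nx_n)/z^Tx$$

takes each face of the simplex into itself, and is therefore onto. At a preimage of the barycentre all $x_j$ are positive, Q.E.D.
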